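# Removing One Fixpoint Alternation by a Monotone Reduction Costs a Nearly Quadratic Blow-up at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

*Abstract*— A GR(1) game whose liveness guarantees are single states splits into reachability games, which removes the outermost fixpoint from synthesis. We determine what removing a fixpoint costs without such a restriction, for monotone reductions. In these the new game may be designed in any way, but its graph does not depend on the Boolean parameters of the instance, and it uses them without negation. For every fixed $d\ge1$ and $\varepsilon>0$, we construct parity games of size $s$ with priorities $0,\dots,d-1$ for which every monotone reduction to priorities $1,\dots,d$, or to fewer than $d$ priorities, needs $s^{2-\varepsilon}$ vertices. The bound is unconditional. Its exponent is optimal, since known reductions remove all alternations at size $s^{2+o(1)}$. It follows that monotone decomposition of GR(1) games into reachability games requires a nearly quadratic blow-up in the worst case, as does monotone abstraction into games with singleton guarantees, when liveness conditions are counted in the size.

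## I. INTRODUCTION

Reactive synthesis produces a controller from a temporal logic specification by solving a game between the system and its environment. For the GR(1) fragment [2], the winning states are given by three nested fixpoints. Each level of nesting repeats the computation inside it, so one would like to replace the game by one of about the same size that needs fewer levels.

Dathathri and Murray [1] achieve this when each of the $n$ liveness guarantees holds in exactly one state. The game then splits into $n+1$ reachability games under the environment's liveness assumptions, and the alternation depth falls from three to two. They ask for decompositions in more general settings, and whether transition systems can be abstracted so that their guarantees become singletons. Both questions are instances of a basic one: how much must a game grow if one fixpoint alternation is to be removed?

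The decomposition in [1] copies and rewires the game graph without examining which moves are available in a particular instance. So do the usual counter and product constructions. We formalize such constructions as *monotone reductions* and allow any other construction with this property. An unconditional superlinear bound for reductions that may also negate their inputs is beyond current circuit complexity.

Several lines of work are close to this question. Bradfield [4] proved that the alternation hierarchy of the $\mu$-calculus is strict over the class of all transition systems. On a fixed finite graph every alternation can be removed, and only the size is at issue. The universal trees of Jurdziński and Lazić [5] remove any fixed number of alternations at nearly quadratic cost. Czerwiński et al. [6] prove lower bounds for products with separating automata, which are one particular kind of monotone reduction. Chatterjee et al. [3] give running times that depend on the smallest liveness set, and lower bounds that are conditional on complexity conjectures. Circuits with a single least fixpoint are studied in [7], [8], and size–depth trade-offs for acyclic monotone circuits in [9], [10]. We know of no earlier polynomial size separation between the two sides of level $d$ of the hierarchy for any $d\ge2$.

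The main contribution of this paper is such a separation at every fixed level, with the optimal exponent. For monotone reductions, removing one alternation costs as much in the worst case as removing all of them, up to a factor $s^{o(1)}$. The level $d=2$ gives the worst-case cost of both proposals in [1] within this model.

## II. PRELIMINARIES

### A. Game Templates

A *template* is a finite directed graph with an initial vertex and a winning condition for infinite plays. A vertex without successors is a *terminal*, labelled by $0$, by $1$, or by a Boolean *parameter*. Every other vertex belongs to the system or to the environment, and its owner chooses the successor. The *size* is the number of vertices plus the number of edges.

Once the parameters have values, a play that ends in a terminal is won by the system exactly when the label is true. The template *outputs* $1$ if the system wins from the initial vertex, and $0$ otherwise. Thus it computes a monotone Boolean function.

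Parameters describe the instance. For example, a system move that is available only when a parameter is true is routed through an environment vertex with an extra edge to that parameter. Optional environment moves are modelled dually.

Two templates are *equivalent* if they compute the same function. A *monotone reduction* replaces a template by an equivalent one. No relation between the two graphs is required.

### B. Alternation Depth

In a *parity template*, non-terminal vertices have priorities. The system wins an infinite play if the least priority seen infinitely often is even. The template is

- $\Pi_d$ if its priorities lie in $\{0,\dots,d-1\}$, and
- $\Sigma_d$ if its priorities lie in $\{1,\dots,d\}$.

These are the systems of monotone Boolean equations with $d$ alternating blocks of fixpoints, where the outermost block is greatest for $\Pi_d$ and least for $\Sigma_d$. Safety games are $\Pi_1$, Büchi games are $\Pi_2$, and co-Büchi games are $\Sigma_2$.

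A template whose priorities lie in an interval of fewer than $d$ integers becomes $\Sigma_d$ after an even shift. Exchanging the players and the two constants, and shifting the priorities by one, dualizes the function and exchanges $\Pi_d$ with $\Sigma_d$. We use positional determinacy of parity games [16] throughout.

### C. Generalized Reactivity(1)

A *GR(1) template* has sets of non-terminal vertices $F_1,\dots,F_m$ (assumptions) and $G_1,\dots,G_n$ (guarantees), with $n\ge1$. Its winning condition is

$$\bigwedge_{i=1}^m\Box\Diamond F_i\;\to\;\bigwedge_{j=1}^n\Box\Diamond G_j .$$

A *reachability template* has only assumptions, and the system wins an infinite play exactly when some assumption is visited finitely often. With a true terminal as the goal, these are the reachability games of [1].

A *decomposition* is a sequence of reachability templates in which a terminal may also be labelled by the outcome of an earlier template from a specified vertex. It computes the function of its last template. If the $i$th template has $S_i$ vertices and $m_i$ assumptions, the *weight* of the decomposition is $\sum_i(m_i+1)S_i$.

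*Remark 1:* A decomposition of weight $W$ is equivalent to a $\Sigma_2$ template with at most $W$ vertices. Give the $i$th template a counter in $\{0,\dots,m_i\}$ that waits for its assumptions in turn. The value $m_i$ has priority $1$ and resets to $0$, and the other values have priority $2$. Then replace references to earlier templates by edges.

*Problem 1:* Given a $\Pi_d$ template of size $s$, how large must an equivalent $\Sigma_d$ template be?

## III. REDUCTIONS THAT LOWER THE ALTERNATION DEPTH

We first record two upper bounds. The first is the standard observation that one small guarantee bounds the number of outer iterations (compare [1], [3]).

*Claim 2:* A GR(1) template with $S$ vertices, $m$ assumptions and $n$ guarantees, one of which has $k$ vertices, is equivalent to a reachability template with $m$ assumptions and $(k+1)nS+1$ vertices.

Appendix I contains the proof. The second bound follows from known results.

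*Claim 3:* For fixed $d$, a parity template of size $s$ with $d$ priorities is equivalent to a $\Pi_1$ template, and to a $\Sigma_1$ template, of size $s^2(\log s)^{O(1)}$.

Indeed, [5] and [6, Sec. 4.1] give a deterministic safety automaton with $s(\log s)^{O(1)}$ states and the following two properties. It rejects every priority sequence that violates the parity condition. It accepts the priority sequence of every infinite path in a graph with at most $s$ vertices whose cycles all satisfy the condition.

Take the product with this automaton and send rejection to the terminal $0$. A positional winning strategy, with true terminals read as even self-loops, never causes rejection. Conversely, a strategy that wins the product wins the original game. This gives the $\Pi_1$ template, and duality gives the $\Sigma_1$ template.

## IV. A GAME ON STACKS

Fix $d\ge1$ and $w\ge2d$, and let $N$ be large. Put $\Delta=\lceil(\log_2N)^2\rceil$. The elements of $[N]=\{1,\dots,N\}$ are called *cells*. A *ranking* is a bijection from the cells to $\{0,\dots,N-1\}$.

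### A. Stacks and Instructions

A *stack* is a sequence of at most $w$ *frames* $(c,j)$, where $c$ is a cell and $j\in[d]$. The *stage* $\mathrm{st}(u)$ of a stack $u$ is the second component of its last frame. The empty stack has stage $1$. A frame $(c,j)$ is *permitted* after $u$ if $j\in\{\mathrm{st}(u),\mathrm{st}(u)+1\}$, and stacks contain only permitted frames.

Let $V$ be the set of stacks, so $|V|=O(N^w)$. Write $v_{<i}$ for the first $i-1$ frames of $v$. The *holder* of $u$ is the environment if $\mathrm{st}(u)$ is odd, and the system otherwise. Each player will have one ranking. The *rank* of the $i$th cell of $v$ always means its rank for the holder of $v_{<i}$.

An *instruction* is the symbol $\bot$ or a triple $(i,\delta,j)\in[w]\times[\Delta]\times[d]$. The triple is applicable to $v$ if $i\le|v|+1$ and stage $j$ is permitted after $v_{<i}$. An inapplicable triple is read as $\bot$.

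For an applicable triple, let $r$ be the rank of the $i$th cell of $v$, with $r=N$ if $i=|v|+1$. The *target* of $v$ is $v_{<i}$ followed by $(c,j)$, where $c$ has rank $r-\delta$ for the holder of $v_{<i}$. There is no target if $r<\delta$. The target depends on the ranking of only one player.

Identify the set $\Gamma$ of instructions with a cyclic group of order $1+wd\Delta$.

### B. The Players' Data

*System data* $A=(\alpha,y,a)$ consist of a ranking $\alpha$, pointers $y\in[N]^V$, and a table $a:V\times[N]\to\Gamma$. *Environment data* $B=(\beta,x,b)$ have the same form. Together they assign to each stack $v$ the instruction

$$a(v,x_v)+b(v,y_v). \tag{1}$$

A *record* of $v$ is produced in four moves. The environment announces a pointer $\hat x$, the system announces a pointer $\hat y$, and then the system and the environment announce elements $\gamma$ and $\gamma'$ of $\Gamma$. The *truthful* announcements are $x_v$, $y_v$, $a(v,\hat x)$ and $b(v,\hat y)$, respectively. The instruction of the record is $\gamma+\gamma'$.

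### C. The Template

A play of the template $\mathcal G_{d,w,N}$ begins with a record of the empty stack, and ends in a terminal if its instruction is $\bot$. Otherwise it proceeds in rounds. A round starts from a stack $v$ and a record of $v$ with instruction $(i,\delta,j)$.

1. The holder of $v_{<i}$ announces a cell $c$, or announces that there is no target. In the latter case the play ends in a terminal. The announcement is truthful if it agrees with the holder's ranking.
2. The players produce a record of the stack $v'$ formed by $v_{<i}$ and $(c,j)$. If its instruction is $\bot$, the play ends in a terminal.
3. The play visits a vertex of priority $\mathrm{st}(v_{<i})-1$. The next round starts from $v'$ and its record.

All other non-terminal vertices have priority $d-1$. A vertex remembers only $v$, its record, and the announcements of the current round. Each terminal has its own parameter. Thus $\mathcal G_{d,w,N}$ is a $\Pi_d$ template of size

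$$O(|V|N^5|\Gamma|^4)\le N^{w+6}. \tag{2}$$

For system data $A$, let $z^A$ make a terminal true exactly when all system announcements remembered there are truthful for $A$. For environment data $B$, let $z^B$ make a terminal false exactly when all environment announcements remembered there are truthful for $B$.

*Claim 4:* $\mathcal G_{d,w,N}$ outputs $1$ on every $z^A$ and $0$ on every $z^B$.

The proof is in Appendix II.

## V. DISCUSSION

The template stores $w$ cells but not their ranks. Each player can recover its own ranks from the cells, and the priorities ensure that it wins by making them decrease.

A $\Sigma_d$ template has the opposite outermost fixpoint. Informally, it has two options at a position of stage $1$. It can store the rank as well as the cell, paying a factor of about $N^2$ instead of $N$. Or it can spend its outermost priority, in which case our argument moves to stage $2$ and the same choice arises with the players exchanged. The second option is available only $d$ times, so almost every position costs $N^2$. Making this precise requires ruling out vertices that share work among many cells or many ranks. We do so by exchanging one player's data between two situations that meet at the same vertex.

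The proof uses several established ideas. It views vertices as combinatorial rectangles [11] and uses sunflowers to limit what a vertex can depend on [12]. Pointers into tables are the index gadget of [13]. The deletion of light sets and the use of sunflowers with this gadget follow the lifting theorems of [14], [15]. The hidden instructions form a local search problem in the sense of [17], and the counters in Appendix III-B are progress measures as in [18]. The stack game and the exchange and induction arguments of Appendix III-E and III-F are the new ingredients.

## VI. RESULTS

*Lemma 5:* Fix $d\ge1$ and $w\ge2d$. For all sufficiently large $N$, a $\Sigma_d$ template that outputs $1$ on every $z^A$ and $0$ on every $z^B$ has at least $N^{2w-4d+1}$ vertices.

Appendix III contains the proof. The number of edges is not restricted.

*Theorem 6:* Fix $d\ge1$ and $\varepsilon>0$. For all sufficiently large $s$, there is a $\Pi_d$ template of size at most $s$ such that every equivalent $\Sigma_d$ template has at least $s^{2-\varepsilon}$ vertices. The same holds with $\Pi_d$ and $\Sigma_d$ exchanged.

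*Proof:* Choose $w\ge2d$ with $(2w-4d+1)/(w+6)>2-\varepsilon$, and take $N=\lfloor s^{1/(w+6)}\rfloor$. Apply (2), Claim 4 and Lemma 5. The second assertion follows by duality. ∎

By Claim 3, the exponent $2$ is optimal for every $d$. This settles Problem 1 up to a factor $s^{o(1)}$.

*Corollary 7:* Fix $\varepsilon>0$. For all sufficiently large $s$, there is a GR(1) template of size at most $s$, with no assumptions and one guarantee, that has both of the following properties.

1. Every decomposition that computes its function has weight at least $s^{2-\varepsilon}$.
2. If an equivalent GR(1) template has $S$ vertices, $m$ assumptions and $n$ guarantees, one of which has $k$ vertices, then
$$(k+1)(m+1)\,nS\ge s^{2-\varepsilon}.$$

*Proof:* Apply Theorem 6 with $d=2$ and $\varepsilon/2$, and take the vertices of priority $0$ as the guarantee. Part 1 follows from Remark 1. Part 2 follows from Claim 2 and Remark 1. ∎

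In particular, a monotone abstraction of these games with even one singleton guarantee, and with $s^{o(1)}$ liveness conditions, needs nearly $s^2$ vertices. Both parts are tight up to the factor $O(s^\varepsilon)$. Claim 2 gives a reachability template with $O(s^2)$ vertices and no assumptions. It becomes a GR(1) template with a singleton guarantee when an isolated self-loop is added as that guarantee.

## VIII. CONCLUSION

For monotone reductions, the fixpoint alternation hierarchy is strict in size at every fixed level, and the gap has exponent exactly two. The efficient decomposition of GR(1) games with singleton guarantees therefore has no monotone extension to arbitrary guarantees.

The result does not bound the running time of algorithms that inspect an instance and adapt the reduction to it. It also leaves open the size of the gap when $d$ grows with $s$, and whether the factor $s^\varepsilon$ can be replaced by a polylogarithmic one.

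## APPENDIX I
## PROOF OF CLAIM 2

Number the guarantees so that $|G_n|=k$. Arrange $(k+1)n$ copies of the graph in a row, and assign them the guarantees $G_1,\dots,G_n$ cyclically. In a copy assigned $G_j$, redirect each edge entering $G_j$ to the same vertex of the next copy. In the last copy, redirect it to a new terminal $1$. Keep the assumptions in every copy.

A winning strategy for the GR(1) template wins this reachability template. A play that stays in one copy forever violates a guarantee, and hence violates an assumption.

For the converse, call a passage through $n$ consecutive copies, starting with one assigned $G_1$, a *tour*. For $T\subseteq G_n$, let $f(T)$ be the set of vertices from which the system can force a true terminal of the original template, a violated assumption, or a tour ending in $T$. Put $T_0=G_n$ and $T_{i+1}=G_n\cap f(T_i)$. These sets decrease, so $T_k=T_{k+1}\subseteq f(T_k)$. If the system wins the new template, the initial vertex lies in $f(T_k)$. The system can then keep forcing tours that end in $T_k$, and this wins the GR(1) game. ∎

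## APPENDIX II
## PROOF OF CLAIM 4

Consider an infinite play. Let $i$ be the least position that occurs in infinitely many executed instructions. Eventually the first $i-1$ frames form a fixed stack $u$, and every stack has length at least $i$. Stages do not decrease along a stack, so the least priority seen infinitely often is $\mathrm{st}(u)-1$.

If the holder of $u$ were truthful, the rank of the $i$th cell would eventually never increase, and would decrease infinitely often. This is impossible.

Hence, if the system is truthful, $\mathrm{st}(u)$ is odd and the system wins the play. A truthful system also reaches only terminals that are true under $z^A$. Symmetrically, a truthful environment wins every play under $z^B$. ∎

## APPENDIX III
## PROOF OF LEMMA 5

Let $\mathcal T$ be a $\Sigma_d$ template as in the lemma, with $S$ vertices. We may assume $S<N^{2w}$. Put $q=2w(d+3)$. Implicit constants depend only on $d$ and $w$, and "polylogarithmic" means at most $(\log N)^{O(1)}$.

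### A. Two Tools

*Pruning.* Let $\mathcal F$ be a family of subsets of a finite probability space, and let $\theta>0$. One can delete a set of probability at most $\theta|\mathcal F|$ so that the surviving part of each member of $\mathcal F$ is empty or has probability at least $\theta$. To do so, repeatedly delete any nonempty surviving part of smaller probability. Each member is used at most once.

*Sunflowers.* Among more than $(r+1)!\,t^{r+1}$ sets of size at most $r$, with repetitions allowed, there are $t$ whose pairwise intersections all equal one set, the *kernel*. Either some set is repeated $t$ times, or the Erdős–Rado lemma [19] applies to the distinct sets of some one size.

### B. Rectangles

For each $A$, fix a positional strategy in $\mathcal T$ that wins for the system from its whole winning region under $z^A$. For a vertex $g$ in that region and an odd $j$, define $h^A_j(g)$ as follows. It is the largest number of vertices of priority $j$ on a finite path from $g$ that follows the strategy and avoids priorities below $j$. It is at most $S$, since a repeated vertex of priority $j$ would give a losing cycle. Define $h^B_j(g)$ for even $j$ in the same way, using a strategy of the environment under $z^B$.

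Order the successors of each vertex. For a vertex $g$, a vector $h\in\{0,\dots,S\}^d$ and an interval $E$ of successors of $g$, let $X(g,h,E)$ be the set of all $A$ such that

- $g$ is winning for the system under $z^A$;
- $h^A_j(g)\le h_j$ for all odd $j$;
- if $g$ is a system vertex, the strategy moves into $E$.

Define $Y(g,h,E)$ symmetrically, using the environment and the even indices. Omit $E$ when it contains all successors. There are at most $(S+1)^{d+3}\le N^q$ sets of each kind.

Write $R(g,h,E)=X(g,h,E)\times Y(g,h,E)$. If $E$ is split into intervals $E_1$ and $E_2$, then

$$R(g,h,E)\subseteq R(g,h,E_1)\cup R(g,h,E_2). \tag{3}$$

If $g$ has priority $j$, then $R(g,h)$ is empty for $h_j=0$. For $h_j>0$ and a successor $g'$,

$$R(g,h,\{g'\})\subseteq R\bigl(g',(h_1,\dots,h_{j-1},h_j-1,S,\dots,S)\bigr). \tag{4}$$

Indeed, the edge from $g$ to $g'$ is consistent with both strategies, so $g$ can be prepended to the paths that define the counters with index at most $j$.

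### C. Fixing the Pointers

We describe the system's side. The environment's side is treated identically. All probabilities are uniform.

A *pattern* assigns values to at most $6q$ entries of a table. For each $(\alpha,y)$, prune the tables with respect to the $N^{O(1)}$ sets

$$\{a:(\alpha,y,a)\in X\text{ and }a\text{ matches }\phi\},$$

where $X$ ranges over the sets above and $\phi$ over the patterns. Choose $\theta=N^{-O(1)}$ small enough that less than a $1/N$ fraction is deleted. A pattern is *possible* for $(X,\alpha,y)$ if its set has a survivor. An entry is *critical* if it occurs in a minimal impossible pattern.

*Lemma 8:* For each $(X,\alpha,y)$, the number of critical entries is polylogarithmic.

*Proof:* Choose a polylogarithmic $t\ge2$ with $(1-|\Gamma|^{-6q})^t<\theta$. Suppose the number of minimal impossible patterns exceeds a sufficiently large polylogarithmic bound. The sunflower lemma and the pigeonhole principle then give $t$ of them whose domains form a sunflower and which agree on its kernel.

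By minimality, their common restriction to the kernel is a proper subpattern of each, and is possible. The surviving tables $a$ with $(\alpha,y,a)\in X$ that match it therefore have probability at least $\theta$. Yet these tables match none of the $t$ remaining parts. Those parts have disjoint domains, so this event has probability at most $(1-|\Gamma|^{-6q})^t<\theta$, a contradiction. ∎

Given $x$, call a stack $v$ *known* for $(X,\alpha)$ if the entry $(v,x_v)$ is critical. Call $\alpha$ *tame* if at most $q$ stacks are known for each $X$. The critical entries do not depend on $x$. For fixed $\alpha$ and $y$ and random $x$, the probability that $\alpha$ is not tame is therefore at most

$$N^q(\log N)^{O(1)}N^{-(q+1)}=o(1).$$

By Markov's inequality, we can fix $x$ and $y$ so that at least half of the rankings of each player are tame. They remain fixed from now on.

Identify a partial map $\sigma:V\to\Gamma$ with the corresponding pattern on the entries $(v,x_v)$. Every impossible pattern contains a minimal one, which gives:

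**(K)** A map on at most $6q$ stacks is possible if and only if its restriction to the known stacks is possible.

A *half* for $X$ is a pair $(\alpha,\sigma)$ in which $\alpha$ is tame and $\sigma$ is a possible map whose domain is exactly the set of known stacks.

We now prune the rankings. Use the sets of all $\alpha$ for which $(\alpha,\sigma)$ is a half for $X$ and which give prescribed ranks to at most $(q+1)(w+1)$ prescribed cells. There are $N^{O(1)}$ such sets, so a threshold $N^{-O(1)}$ deletes less than half of all rankings. From now on, halves must use surviving rankings. We obtain:

**(D)** Let $(\alpha,\sigma)$ be a half for $X$, and choose at most $(q+1)(w+1)$ cells. At least an $N^{-O(1)}$ fraction of all rankings $\alpha'$ agree with $\alpha$ on these cells and make $(\alpha',\sigma)$ a half for $X$.

### D. Configurations

A *configuration* for $X\times Y$ consists of a system half $(\alpha,\sigma)$ for $X$ and an environment half $(\beta,\sigma')$ for $Y$. A configuration for $R(g,h)$ is said to be *at* $(g,h)$.

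A stack in the domains of both $\sigma$ and $\sigma'$ is *decided*, with instruction $\sigma(v)+\sigma'(v)$. There are at most $q$ decided stacks. A decided stack is *dead* if its instruction is $\bot$, and is a *source* otherwise. Targets of sources are computed from $\alpha$ and $\beta$.

A *context* is a stack $p$ together with numbers $r_1,\dots,r_{|p|}$. A stack $u$ is *past* $p$ if the two first differ at a position $i\le\min(|u|,|p|)$ and the $i$th cell of $u$ has rank at most $r_i$. A configuration *lies in* $p$ if:

- **(C1)** for every $i$, the $i$th cell of $p$ has rank $r_i$;
- **(C2)** every source has a target, and no source or target is past $p$;
- **(C3)** no target and no prefix of $p$ is dead.

Prefixes include the empty stack and $p$ itself. The *floor* in $p$ is the least rank of the cell in position $|p|+1$, over all sources and targets that strictly extend $p$. It is $N$ if there are none. These definitions make sense for any assignment of instructions to a set of stacks. Restricting the assignment preserves the conditions and does not lower the floor.

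Write $p[c,j,t]$ for the context obtained by appending the frame $(c,j)$ with rank $t$. Two facts follow from the definitions.

**(O1)** A configuration in $p[c,j,t]$ lies in $p$ with floor at least $t$.

**(O2)** Suppose a configuration lies in $p$ with floor greater than $t$, where $|p|<w$. Suppose the cell $c$ has rank $t$ for the holder of $p$ and occurs in no decided stack. Then, for every permitted $j$, the configuration lies in $p[c,j,t]$ with floor $N$.

*Lemma 9:* Let $R,R_1,R_2$ be rectangles from Section B with $R\subseteq R_1\cup R_2$. If a configuration for $R$ lies in $p$ with floor $r\ge\Delta$, and $|p|<w$, then some configuration for $R_1$ or $R_2$ lies in $p$ with floor at least $r-\Delta$.

*Proof:* Keep $\alpha$ and $\beta$. Let $Z$ consist of the stacks known for any of the six sides of the three rectangles. Then $|Z|\le6q<\Delta$.

Call a stack *active* if it is a source, a target or a prefix of $p$. No active stack is dead or past $p$. Give $\bot$ to every undecided stack of $Z$ that is not active. Give each undecided active stack $v\in Z$ an instruction as follows.

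- If $v$ equals or extends $p$, use position $|p|+1$ and choose $\delta$ so that the target is outside $Z$. The new cell has rank at least $r-\Delta$.
- Otherwise, let $i\le|p|$ be the first position at which $v$ does not have the frame of $p$. Let $r'$ be the rank of its $i$th cell, with $r'=N$ if $i=|v|+1$. Then $r'>r_i$. If $r'-r_i\le\Delta$, choose the instruction whose target is the first $i$ frames of $p$. If not, use position $i$ and choose $\delta$ so that the target is outside $Z$. Its last cell has rank greater than $r_i$.

Each new target is a prefix of $p$ or lies outside $Z$, so it is not dead. The resulting assignment on $Z$ satisfies (C2) and (C3), and has floor at least $r-\Delta$.

At each undecided stack, at least one of $\sigma$ and $\sigma'$ is undefined. We can therefore extend both maps to $Z$ so that their sum is this assignment. By (K), both extensions are possible. Choose surviving tables that realize them. The resulting pair of data lies in $R$, and hence in some $R_\ell$. Restricting the two maps to the known stacks for the sides of $R_\ell$ gives the required configuration. ∎

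Halve the successor list repeatedly using (3), and then use (4), applying Lemma 9 each time. This costs $O(\Delta\log N)$ in the floor and proves:

**(Step)** Suppose a configuration at $(g,h)$ lies in $p$ with floor at least $N-\Delta$, where $|p|<w$ and $g$ has priority $j$. Then there is a configuration at some $(g',h')$ that lies in $p$ with floor at least $N/2$, with $h'_i=h_i$ for $i<j$ and $h'_j=h_j-1$.

*Lemma 10:* No configuration at a terminal of $\mathcal T$ lies in a context.

*Proof:* Both sides of the rectangle are nonempty, so the label is the parameter of some terminal of $\mathcal G_{d,w,N}$. All announcements remembered at that terminal are truthful for every pair of data in the rectangle.

For each stack $v$ whose record is remembered, the announced pointers are thus $x_v$ and $y_v$, and the record prescribes both table entries in (1). By (K), $v$ must be known on both sides. So it is decided, with the recorded instruction. The announcement about the target, if there is one, is also correct. Hence the empty stack is dead, or a source has no target, or a target is dead. Each case contradicts (C2) or (C3). ∎

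Divide the ranks into *windows* $W_\tau=\{\tau\Delta,\dots,(\tau+1)\Delta-1\}$.

*Lemma 11:* Let a configuration at $(g,h)$ lie in $p$ with floor at least $(\tau+1)\Delta$, where $|p|<w$. Let $D$ be a set of at most $N/4$ cells. Then, for some $c\notin D$ and $t\in W_\tau$, there is a configuration at $(g,h)$ that lies in $p[c,\mathrm{st}(p),t]$ with floor $N$.

*Proof:* Add to $D$ all cells of decided stacks, so that $|D|\le N/2$. A random ranking fills $W_\tau$ with cells of $D$ with probability at most $2^{-\Delta}=N^{-\omega(1)}$.

Apply (D) to the half of the holder of $p$, fixing the ranks of all cells in $p$, in the decided stacks and in the targets. Some ranking supplied by (D) gives a cell $c\notin D$ a rank $t\in W_\tau$. Substituting this ranking changes none of the targets, the conditions (C1)–(C3), or the floor. Now apply (O2). ∎

### E. Exchanging Halves

Fix a context $p$ with $|p|<w$ and stage $j$, and a vector $H=(H_1,\dots,H_j)$. A configuration at $(g,h)$ is *$H$-bounded* if $h_i\le H_i$ for all $i\le j$.

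The system's half depends only on the odd components of $h$, and the environment's half only on the even components. Thus *$h_j$ belongs to the player who is not the holder of $p$*. The next lemma depends on this fact.

Let $t\in W_\tau$, and let $\Phi$ be an $H$-bounded configuration at $(g,h)$ that lies in $p[c,j,t]$. Call $\Phi$ *movable* if there is an $H$-bounded configuration at some $(g,h')$, with $h'_j\le h_j$, that either

1. lies in $p$ with floor at least $(\tau+1)\Delta$, or
2. lies in $p[c,j,t]$ with floor $N$.

The pair $(c,\tau)$ is *stuck at $g$* if some such $\Phi$ is not movable.

*Lemma 12:* There is a polylogarithmic $P$, independent of $p$, $H$ and $g$, such that at most $P$ pairs are stuck at $g$.

*Proof:* Choose an immovable witness for each stuck pair. Associate with it the union of the domains of its two halves, a set of at most $2q$ stacks. Suppose the number of witnesses exceeds a sufficiently large polylogarithmic $P$. The sunflower lemma and the pigeonhole principle give $2q+2$ witnesses whose sets form a sunflower with kernel $K$, and whose partial maps $\sigma$ and $\sigma'$ have the same respective restrictions to $K$. The number of possible restrictions is at most $(|\Gamma|+1)^{4q}$.

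Take two distinct witnesses $\Phi$ and $\Psi$ among these. Form a configuration $\Phi*\Psi$ at $g$ from the half of the holder of $p$ in $\Psi$ and the other half in $\Phi$, each with its own components of $h$. It is $H$-bounded, and its $h_j$ is that of $\Phi$. Every stack decided in $\Phi*\Psi$ belongs to $K$, and is decided in both $\Phi$ and $\Psi$ with the same instruction.

We check that $\Phi*\Psi$ lies in $p$. Each equality in (C1) concerns one ranking, and therefore holds. No prefix of $p$ is dead, since it would be dead in $\Phi$. Whether a source is past $p$ depends on one ranking, so no source is past $p$.

Now consider a source $v$ whose instruction uses position $i$. Its target is the same as in the witness that supplied the ranking of the holder of $v_{<i}$. So the target exists and is not dead. If it first differs from $p$ before position $i$, then so does $v$, with the same frame, and it is not past $p$. Otherwise, whether it is past $p$ is settled by the same ranking that determined it. This proves (C2) and (C3).

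Next consider the frame in position $|p|+1$ of a source or target that strictly extends $p$. It is either a frame of a source or is determined by the ranking of the holder of $p$. In both cases it also occurs in that position in a source or target of $\Psi$ extending $p$, with the same rank. Consequently, if $\Psi$ is the witness in $p[c,j,t]$, then $\Phi*\Psi$ also lies in $p[c,j,t]$.

If two of the witnesses have different windows, let $\Phi$ have the lower window and $\Psi$ the higher one. By (O1), $\Phi*\Psi$ shows that $\Phi$ is movable in the first way, a contradiction.

Otherwise all $2q+2$ witnesses have the same window, so their cells $c$ are distinct. Since $|K|\le2q$, two of them have extended contexts $p[c,j,t]$ that are prefixes of no stack in $K$. Name these two $\Phi$ and $\Psi$ so that $h_j$ in $\Phi$ is at most $h_j$ in $\Psi$. In $\Phi*\Psi$, no source has the extended context of $\Psi$ as a prefix, and so no target strictly extends it. The floor there is $N$. Thus $\Psi$ is movable in the second way, again a contradiction. ∎

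### F. The Induction

Put $\Lambda=N^2/(12\Delta P)$.

*Lemma 13:* Let $p$ be a context of stage $j$, and let $H=(H_1,\dots,H_j)$. Let $U$ be a set of non-terminal vertices of priority at least $j$, with

$$|U|<\Lambda^{\,w-|p|-2(d-j)-1}. \tag{5}$$

If some $H$-bounded configuration lies in $p$ with floor at least $N/2$, then some $H$-bounded configuration lies in $p$ at a vertex outside $U$.

*Proof:* We use induction on $w-|p|$. There is nothing to prove if $U$ is empty. Otherwise the exponent in (5) is positive, so $|p|\le w-2$. Suppose, for a contradiction, that every $H$-bounded configuration in $p$ is at a vertex of $U$.

*a) Choosing a window:* At least $N/(3\Delta)$ windows lie entirely below $N/2$. By Lemma 12, one of them, $W_\tau$, satisfies

$$\sum_c|U_c|\le\frac{3\Delta P|U|}{N},\qquad U_c=\{g\in U:(c,\tau)\text{ is stuck at }g\}.$$

Call $c$ *good* if $|U_c|\le|U|/\Lambda$. At most $N/4$ cells are not good.

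Let $\mathcal C$ consist of the $H$-bounded configurations that either lie in $p$ with floor at least $(\tau+1)\Delta$, or lie in $p[c,j,t]$ with floor $N$ for some good $c$ and some $t\in W_\tau$. This set is nonempty by hypothesis. Let $\eta$ be the least value of $h_j$ in $\mathcal C$. By Lemma 11, it is attained by a configuration $\Phi$ of the second kind. Write $p'=p[c,j,t]$ for its context.

*b) Decreasing $h_j$:* We first find a configuration in $p'$, with floor at least $N-\Delta$, that is $(H_1,\dots,H_{j-1},\eta)$-bounded and is at a vertex of priority $j$. If $j=d$, then $\Phi$ itself qualifies, because its vertex is in $U$.

If $j<d$, choose a cell $c'$ whose rank $t'$ for the holder of $p'$ is at least $N-\Delta$, and which occurs in no decided stack. This is possible since $\Delta>qw$. By (O2), $\Phi$ lies in $p''=p'[c',j+1,t']$ with floor $N$.

Apply the induction hypothesis to $p''$, to the bounds $(H_1,\dots,H_{j-1},\eta,S)$, and to the vertices of $U$ with priority greater than $j$. The exponent in (5) is unchanged, because the length has grown by two and the stage by one. The resulting configuration is $H$-bounded and lies in $p$. Its vertex is therefore in $U$, and so has priority exactly $j$. By (O1), it lies in $p'$ with floor at least $N-\Delta$.

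In either case, (Step) now gives a $(H_1,\dots,H_{j-1},\eta-1)$-bounded configuration in $p'$ with floor at least $N/2$.

*c) Leaving the stuck vertices:* Apply the induction hypothesis to $p'$, to these smaller bounds, and to $U_c$. Condition (5) holds because $c$ is good. We obtain a configuration in $p'$, with $h_j\le\eta-1$, at a vertex $g\notin U_c$.

This configuration is $H$-bounded and lies in $p$, so $g\in U$. Hence $(c,\tau)$ is not stuck at $g$, and the configuration is movable. Either way of moving it gives a member of $\mathcal C$ with $h_j<\eta$. This contradicts the choice of $\eta$. ∎

To finish, let $g_0$ be the initial vertex of $\mathcal T$. By the hypothesis of Lemma 5, $R(g_0,(S,\dots,S))$ contains all pairs of data. Each pattern has probability at least $|\Gamma|^{-6q}\ge1/N$, and less than a $1/N$ fraction of the tables was deleted. So every pattern is possible and no stack is known. Any surviving tame rankings, with empty maps, form a configuration that lies in the empty context with floor $N$.

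If $S<\Lambda^{w-2d+1}$, apply Lemma 13 with $j=1$, $H=(S)$ and $U$ the set of all non-terminal vertices. It gives a configuration in the empty context at a terminal, contrary to Lemma 10. Therefore

$$S\ge\Lambda^{w-2d+1}\ge\frac{N^{2w-4d+2}}{(\log N)^{O(1)}}\ge N^{2w-4d+1}$$

for all sufficiently large $N$. ∎

## REFERENCES

[1] S. Dathathri and R. M. Murray, "Decomposing GR(1) games with singleton liveness guarantees for efficient synthesis," arXiv:1709.07094, 2017.

[2] R. Bloem, B. Jobstmann, N. Piterman, A. Pnueli, and Y. Sa'ar, "Synthesis of Reactive(1) designs," *J. Comput. Syst. Sci.*, 2012.

[3] K. Chatterjee, W. Dvořák, M. Henzinger, and V. Loitzenbauer, "Conditionally optimal algorithms for generalized Büchi games," arXiv:1607.05850, 2016.

[4] J. C. Bradfield, "The modal mu-calculus alternation hierarchy is strict," *Theoret. Comput. Sci.*, 1998.

[5] M. Jurdziński and R. Lazić, "Succinct progress measures for solving parity games," in *LICS*, 2017.

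[6] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, and P. Parys, "Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games," in *SODA*, 2019.

[7] K. Nakayama and A. Maruoka, "Loop circuits and their relation to Razborov's approximation model," *Inform. and Comput.*, 1995.

[8] B. P. Cavalar and I. C. Oliveira, "Boolean circuit complexity and two-dimensional cover problems," arXiv:2503.14117, 2025.

[9] S. F. de Rezende, N. Fleming, D. A. Janett, J. Nordström, and S. Pang, "Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman," arXiv:2411.14267, 2024.

[10] M. Göös, G. Maystre, K. Risse, and D. Sokolov, "Supercritical tradeoffs for monotone circuits," arXiv:2411.14268, 2024.

[11] M. Karchmer and A. Wigderson, "Monotone circuits for connectivity require super-logarithmic depth," *SIAM J. Discrete Math.*, 1990.

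[12] A. A. Razborov, "Lower bounds on the monotone complexity of some Boolean functions," *Dokl. Akad. Nauk SSSR*, 1985.

[13] R. Raz and P. McKenzie, "Separation of the monotone NC hierarchy," *Combinatorica*, 1999.

[14] A. Garg, M. Göös, P. Kamath, and D. Sokolov, "Monotone circuit lower bounds from resolution," in *STOC*, 2018.

[15] S. Lovett, R. Meka, I. Mertz, T. Pitassi, and J. Zhang, "Lifting with sunflowers," in *ITCS*, 2022.

[16] E. A. Emerson and C. S. Jutla, "Tree automata, mu-calculus and determinacy," in *FOCS*, 1991.

[17] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis, "How easy is local search?" *J. Comput. Syst. Sci.*, 1988.

[18] M. Jurdziński, "Small progress measures for solving parity games," in *STACS*, 2000.

[19] P. Erdős and R. Rado, "Intersection theorems for systems of sets," *J. London Math. Soc.*, 1960.
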